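# Kolmogorov widths and passivity-preserving model reduction of magneto-quasistatic coupled problems with saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many basis vectors a projection-based reduced model of a 3D quasilinear magneto-quasistatic device needs. Errors are measured in the $L^2$-gain sense: relative to the voltage, and uniformly in its amplitude and in the time horizon. The windings lie in the non-conducting region. The magnetization curve is of class $C^{1,1}$ and saturates at a prescribed rate, with no restriction on the material contrast.

For a conductor with $C^{1,1}$ boundary, we construct passive models with at most $n$ states and $n$ evaluations of the material law. Their errors in the flux density and in the currents are $O(n^{-1/2}\log^{3/2}n)$. Conversely, if the linear model of the fully saturated device is approximately controllable, then every $n$-dimensional space leaves an error of at least $c_\varepsilon n^{-1/2-\varepsilon}$ in the flux density. This holds even for one winding and an analytic material law, and it applies to proper orthogonal decomposition with any snapshots. Under both hypotheses the optimal exponent is therefore exactly $1/2$, whereas linear materials allow the error $O(e^{-c\sqrt n})$.

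## 1 Introduction

Transformers, actuators and other low-frequency devices are described by the magneto-quasistatic (MQS) approximation of Maxwell's equations. Such a device interacts with a circuit through a few windings, but its finite element model has very many unknowns. Circuit simulation therefore calls for reduced models. These should be passive, and they should be accurate for all voltages, since the voltages produced by the circuit are not known beforehand.

Well-posedness and passivity of the quasilinear MQS system were established in [2, 3]. For linear materials, balanced truncation has been developed in [4], and the Hankel singular values of linear parabolic systems with finitely many inputs decay faster than any power [5]. For nonlinear materials, Kerler-Back, Reis and Stykel [1] combine proper orthogonal decomposition (POD) with the discrete empirical interpolation method (DEIM) [6]. They prove that the POD model is passive, and they restore input-output passivity after DEIM by perturbing the output. Their error bound compares the two reduced models with each other. It leaves open how far either is from the device, and how fast this distance can decrease with the order.

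The latter is a question about Kolmogorov widths. Upper bounds are known for holomorphic images of compact sets [7, 8] and for reachable sets of bilinear systems with bounded controls [9]. These results do not cover the present problem. The standard examples of slow decay are transport and wave equations [10, 11], while diffusive problems are usually regarded as well suited to linear reduction. We are not aware of an earlier convergence rate or lower bound, uniform in the input, for the quasilinear MQS system.

We determine the optimal exponent for saturating materials (Theorem 4). The first contribution is an upper bound $n^{-1/2}\log^{3/2}n$ for conductors with $C^{1,1}$ boundary. It is attained by a Galerkin model and by a hyper-reduced model, and both are passive without any perturbation of the output. Standard $H^1$ regularity would give only $n^{-1/3}$. The improvement rests on an interior estimate of order $3/2$, up to a logarithm, that is linear in the data at all amplitudes.

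The second contribution is a lower bound with the same exponent. It holds for each device that satisfies a linear controllability condition, and for each saturating material law. A single winding can then create thin layers of arbitrary orientation across which the magnetization reverses, and no small linear space resolves all of them. In one space dimension, such fronts are classical in electrical engineering [12]. The lower bound concerns the field rather than the currents, and it uses voltages of size about $n^{1/3}$.

Section 2 introduces the model and states the main result. Section 3 contains the regularity estimates, from which Section 4 builds the reduced models. Section 5 proves the lower bound and shows that the controllability condition can be met.

**Notations.** The Euclidean norm is $|\cdot|$, an unlabelled $\|\cdot\|$ is a spatial $L^2$ norm, and $\|\cdot\|_T$ is the $L^2(0,T)$ norm of a function with values in $\mathbb R^m$ or $L^2$. A cube $q$ has side $\ell_q$, its concentric dilates are $aq$, and $f_q=\operatorname{avg}_qf$ is the mean of $f$. We write $a\lesssim b$ if $a\le Cb$, where $C$ may depend on the device but not on $n$, $T$ or the input.

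## 2 Model problem

We consider the system of [1] with zero initial data,
$$
\begin{aligned}
\partial_t(\sigma A)+\nabla\times\big(\nu(\cdot,|\nabla\times A|)\nabla\times A\big)&=\chi i &&\text{in }\Omega\times(0,T),\\
\tfrac{d}{dt}\textstyle\int_\Omega\chi^TA\,d\xi+Ri&=v&&\text{on }(0,T),
\end{aligned}\tag{1}
$$
where the tangential trace of $A$ vanishes on $\partial\Omega$. The voltage $v(t)\in\mathbb R^m$ is the input, the current $i(t)\in\mathbb R^m$ is the output, and $B=\nabla\times A$ is the flux density.

**Assumption 1.**

a) $\Omega\subset\mathbb R^3$ is a bounded, simply connected Lipschitz domain with connected boundary. The conductor $\Omega_C$ is a connected Lipschitz domain with $\overline\Omega_C\subset\Omega$. As in [1], $\Omega_I=\Omega\setminus\overline\Omega_C$ consists of an outer component $\Omega_{\rm ext}$ and finitely many cavities. We have $\sigma=\sigma_C\mathbf 1_{\Omega_C}$ with $\sigma_C>0$, and $R$ is symmetric and positive definite.

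b) The columns $\chi_1,\dots,\chi_m\in L^2(\Omega;\mathbb R^3)$ of $\chi$ are nonzero and divergence-free, with pairwise disjoint compact supports in $\Omega_I$.

c) The reluctivity equals a constant $\nu_I>0$ on $\Omega_I$ and $\nu_C(\zeta)$ on $\Omega_C$, where $\zeta\mapsto\nu_C(\zeta)\zeta$ is strongly monotone and Lipschitz continuous.

d) (Saturation) There are $\nu_\infty,M_s>0$ and $M\in C^{1,1}([0,\infty))$ such that $\nu_C(\zeta)\zeta=\nu_\infty\zeta-M(\zeta)$ and
$$
|M(\zeta)-M_s|+|M'(\zeta)|\lesssim(1+\zeta)^{-1},\qquad |M''(\zeta)|\lesssim(1+\zeta)^{-2}.
$$

Compared with [1], we have added d) and placed the windings in $\Omega_I$. An analytic example is $M(\zeta)=M_s\zeta/\sqrt{a^2+\zeta^2}$ with $M_s<a\nu_\infty$. Assumption 1 is in force from now on.

Put $h(\xi,p)=\nu(\xi,|p|)p$. On $\Omega_C$ this is $h_C(p)=\nu_\infty p+g(p)$, where $g(p)=-M(|p|)p/|p|$. The map $h$ is strongly monotone and Lipschitz in $p$. By d), $g\in C^{1,1}$ and $|D^jg(p)|\lesssim(1+|p|)^{-j}$ for $j=0,1,2$. Taylor's formula and the boundedness of $g$ give
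$$
\inf_{L\ \rm affine}\ \sup_{|p'-p|\le s}|g(p')-L(p')|\lesssim\min\Big\{1,\frac{s}{1+|p|}\Big\}^2. \tag{2}
$$
For a unit vector $e$ and $s\neq0$, distinguishing the cases $|p|\le|s|/2$ and $|p|>|s|/2$ gives
$$
|g(se+p)+M_s\operatorname{sign}(s)e|\lesssim(1+|p|)\min\{1,|s|^{-1}\}. \tag{3}
$$

### 2.1 Weak formulation

Let $\mathcal B=\nabla\times H_0(\operatorname{curl},\Omega)$, a closed subspace of $L^2(\Omega;\mathbb R^3)$. We equip it with the inner product $[B,Z]=\int_\Omega\bar\nu B\cdot Z$, where $\bar\nu=\nu_\infty$ on $\Omega_C$ and $\bar\nu=\nu_I$ on $\Omega_I$.

Each $Z\in\mathcal B$ has a unique divergence-free potential $A_Z\in H_0(\operatorname{curl},\Omega)$, and $Z\mapsto A_Z$ is compact into $L^2$ [13]. Let $\mathcal AZ$ be the $L^2(\Omega_C)$-projection of $A_Z|_{\Omega_C}$ onto the orthogonal complement of $\nabla H^1(\Omega_C)$. Any other potential gives the same $\mathcal AZ$. Define $\mathcal M:\mathcal B\to\mathcal B$, $\mathcal K:L^2(\Omega_C;\mathbb R^3)\to\mathcal B$ and $b_j\in\mathcal B$ by
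$$
[\mathcal MB,Z]=\sigma_C\int_{\Omega_C}\mathcal AB\cdot\mathcal AZ,\qquad
[\mathcal Kf,Z]=\int_{\Omega_C}f\cdot Z,\qquad
[b_j,Z]=\int_\Omega\chi_j\cdot A_Z .
$$
The operator $\mathcal M$ is compact, self-adjoint and positive semidefinite. Testing with curls of test functions shows that
$$
\nabla\times(\bar\nu\mathcal MZ)=\sigma\mathcal AZ\ \text{ in }\Omega,\qquad
-\nu_\infty\Delta\mathcal MZ=\sigma_CZ\ \text{ in }\Omega_C. \tag{4}
$$

By [2, Thm. 9], see also [1, Sect. 2.1], system (1) has a unique weak solution for each $v\in L^2(0,T;\mathbb R^m)$. Its components $B$ and $i$ are $L^2$ in time, while $\sigma A$ and $\int\chi^TA$ are $H^1$ in time. Testing with gradients gives $A=\mathcal AB$ on $\Omega_C$. With $bi=\sum_j b_ji_j$ and $b^*B=([b_j,B])_j$, the system becomes
$$
(\mathcal MB)'+F(B)=bi,\qquad (b^*B)'+Ri=v,\qquad F(B)=B+\mathcal Kg(B). \tag{5}
$$
The map $F$ is strongly monotone and Lipschitz, and it is the gradient of the magnetic energy. In the sense of distributions,
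$$
\nabla\times h(\cdot,B)=J:=\chi i-\sigma\partial_t\mathcal AB\quad\text{in }\Omega, \tag{6}
$$
$$
\sigma_C\partial_tB-\nu_\infty\Delta B=-\nabla\times\nabla\times g(B)\quad\text{in }\Omega_C. \tag{7}
$$

We use one energy inequality repeatedly. Suppose that $(\mathcal Mr)'+f=bj$ and $(b^*r)'+Rj=u$, with zero initial data. Testing with $r$ and discarding the final value of $[\mathcal Mr,r]+(b^*r)^TR^{-1}b^*r$ yields
$$
\int_0^T[f,r]\,dt\le\int_0^Tu^TR^{-1}b^*r\,dt. \tag{8}
$$

**Lemma 1.** *The solution of (5) satisfies $B\in H^1(0,T;\mathcal B)$, $B(0)=0$ and*
$$
\|B\|_T+\|B'\|_T+\|i\|_T\lesssim\|v\|_T .
$$

*Proof.* Choose $\varphi_j\in C_c^\infty(\Omega_I;\mathbb R^3)$ with $\int\chi_k\cdot\varphi_j=\delta_{jk}$, and put $Z_j=\nabla\times\varphi_j$. Then $\mathcal MZ_j=0$ and $[b_k,Z_j]=\delta_{jk}$, so that
$$
i_j=[F(B),Z_j]. \tag{9}
$$
Inequality (8) gives $\|B\|_T\lesssim\|v\|_T$. By (9) and (5), also $\|i\|_T+\|(b^*B)'\|_T\lesssim\|v\|_T$.

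Extend the solution by zero to $t<0$, and let $\delta$ be the backward difference with step $\tau$. Apply $\delta$ to the first equation in (5) and test with $\delta B$. Using (9), we obtain
$$
\|\delta B\|_T^2\lesssim\|\delta i\|_T\|\delta b^*B\|_T\lesssim\|\delta B\|_T\,\tau\|v\|_T .
$$
Letting $\tau\to0$ proves the claim. ∎

### 2.2 Reduced models and passivity

Let $V\subset\mathcal B$ be finite-dimensional, with orthogonal projector $\Pi$. We consider reduced models
$$
(\Pi\mathcal M\tilde B)'+\Pi\tilde F(\tilde B)=\Pi b\tilde\imath,\qquad (b^*\tilde B)'+R\tilde\imath=v,\qquad \tilde B(t)\in V,\quad\tilde B(0)=0. \tag{10}
$$
The choice $\tilde F=F$ is the Galerkin model. The next lemma is the passivity argument of [1] in our notation.

**Lemma 2.** *Let $\tilde F=\nabla\tilde{\mathcal S}$ be strongly monotone and Lipschitz, with $\tilde F(0)=0$ and $\tilde{\mathcal S}(0)=0$. Then (10) is equivalent to a Lipschitz ODE with at most $\dim V$ states. It is passive with storage function $\tilde{\mathcal S}\ge0$, that is, $\frac d{dt}\tilde{\mathcal S}(\tilde B)\le v^T\tilde\imath$.*

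*Proof.* Eliminating $\tilde\imath$ gives $(E\tilde B)'+\Pi\tilde F(\tilde B)=\Pi bR^{-1}v$, where $E=\Pi(\mathcal M+bR^{-1}b^*)|_V$. The right-hand side is orthogonal to $\ker E$. By strong monotonicity, the component of $\tilde B$ in $\ker E$ is therefore a Lipschitz function of the complementary component, which solves a Lipschitz ODE. Testing (10) with $\tilde B'$ gives
$$
\tfrac d{dt}\tilde{\mathcal S}(\tilde B)=v^T\tilde\imath-\tilde\imath^TR\tilde\imath-[\mathcal M\tilde B',\tilde B']\le v^T\tilde\imath. \qquad ∎
$$

### 2.3 Main result

The smallest worst-case projection error with $n$ basis vectors is the width
$$
d_n=\inf_{\substack{V\subset L^2(\Omega;\mathbb R^3)\\ \dim V\le n}}\ \sup_{T>0,\ v\ne0}\frac{\|\operatorname{dist}(B(\cdot),V)\|_{L^2(0,T)}}{\|v\|_T}.
$$
It bounds from below the field error of every model that reconstructs $B$ in a fixed $n$-dimensional space. This includes the POD and POD-DEIM models of [1], on any mesh and with any snapshots.

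Let $P_\mu$ be the orthogonal projector onto the eigenspace $E_\mu$ of $\mathcal M$.

**Definition 3.** The device is *controllable* if $P_\mu b_1,\dots,P_\mu b_m$ span $E_\mu$ for every eigenvalue $\mu>0$.

This is the Hautus condition for approximate controllability of the eddy currents in the fully saturated linear system $(\mathcal MB)'+B=bi$. It does not involve $M$. Symmetries can violate it, but Theorem 13 shows that it can be met with one winding.

**Theorem 4.** *Let Assumption 1 hold.*

a) *Let $\partial\Omega_C$ be of class $C^{1,1}$. For all sufficiently large $n$, there is $V\subset\mathcal B$ with $\dim V\le n$ such that the Galerkin model is passive and*
$$
\|B-\tilde B\|_T+\|i-\tilde\imath\|_T\lesssim n^{-1/2}(\log n)^{3/2}\,\|v\|_T\quad\text{for all }T,\ v. \tag{11}
$$
*The same holds for a model (10) on $V$ in which one evaluation of $\tilde F$ requires at most $n$ values of $g$.*

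b) *Let the device be controllable, and let $\varepsilon>0$. There are $c_\varepsilon,C_\varepsilon>0$ with the following property. For each $n\ge1$ and each subspace $V\subset L^2(\Omega;\mathbb R^3)$ with $\dim V\le n$, some smooth input with $0<\|v\|_{L^2(0,3)}\le C_\varepsilon n^{1/3+\varepsilon}$ satisfies*
$$
\|\operatorname{dist}(B(\cdot),V)\|_{L^2(0,3)}\ge c_\varepsilon n^{-1/2-\varepsilon}\|v\|_{L^2(0,3)} .
$$

*In particular, under the hypotheses of both parts,*
$$
\lim_{n\to\infty}\frac{\log d_n}{\log n}=-\frac12 .
$$

**Remark 5.** For a linear material ($g=0$), a standard argument gives $d_n\lesssim e^{-c\sqrt n}$. By Lemma 1 and (9), $i$ extends to a function in $H^1(\mathbb R)$ that vanishes for $t<0$ and has norm $\lesssim\|v\|_T$. In the frequency domain, $\hat B(s)=(I+\mathrm is\mathcal M)^{-1}b\hat\imath(s)$. Replace $(1+\mathrm is\mu)^{-1}$ by $k$ Taylor terms about the midpoint on each interval $(2^{-j-1}\|\mathcal M\|,2^{-j}\|\mathcal M\|]$, $0\le j<k$, and by $1$ on the rest of the spectrum. The result lies in a fixed space of dimension at most $m(k^2+1)$, and the error is $\lesssim2^{-k}(1+|s|)|\hat\imath(s)|$.

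## 3 Regularity of the flux density

In this section time is fixed, and we study
$$
\nabla\cdot B=0,\qquad\nabla\times h(\cdot,B)=J. \tag{12}
$$
We use the fact that, on a cube, a divergence-free field in $W^{k,p}$ with $1<p<\infty$ has a vector potential in $W^{k+1,p}$, with a corresponding norm bound [14].

### 3.1 Two standard estimates

**Lemma 6.** *Let $\partial\Omega_C$ be of class $C^{1,1}$, and let $B,J\in L^2(\Omega;\mathbb R^3)$ satisfy (12). Then $\|B\|_{H^1(\Omega_C)}\lesssim\|B\|+\|J\|$.*

*Proof.* Let $H=h(\cdot,B)$. Near a point of $\partial\Omega_C$, flatten the interface to $\{y_3=0\}$ by an orientation-preserving $C^{1,1}$ map $\Psi$ defined on a cube. Put
$$
\hat H=D\Psi^T\,H\circ\Psi,\qquad \hat B=\det(D\Psi)\,D\Psi^{-1}B\circ\Psi .
$$
Then $\nabla\cdot\hat B=0$, $\|\nabla\times\hat H\|\lesssim\|J\|$ and $\hat B=\beta(y,\hat H)$. The map $\beta(y,p)$ is strongly monotone and Lipschitz in $p$, and $|\nabla_y\beta(y,p)|\lesssim|p|$ on either side of the interface. For a difference quotient $D$ that does not cross the interface, it follows that
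$$
|D\hat B|\lesssim|D\hat H|+|\hat H|,\qquad c|D\hat H|^2\le D\hat B\cdot D\hat H+C|\hat H|^2. \tag{13}
$$

Write $\hat H=\nabla u+Y$ with $\|u\|_{H^1}+\|Y\|_{H^1}\lesssim\|B\|+\|J\|$. For tangential $D$ and a cutoff $\kappa$, testing $\nabla\cdot D\hat B=0$ with $\kappa^2Du$ gives
$$
\int\kappa^2D\hat B\cdot D\hat H=\int\kappa D\hat B\cdot(\kappa DY-2Du\,\nabla\kappa).
$$
With (13), this bounds the tangential derivatives of $\hat H$ and $\hat B$ locally in $L^2$. The divergence and curl equations then bound $\partial_3\hat B_3$, $\partial_3\hat H_1$ and $\partial_3\hat H_2$. For normal $D$, each term of $D\hat B\cdot D\hat H$ contains a difference quotient of one of these three components. So (13) also bounds $\partial_3\hat H$ and $\partial_3\hat B$ on either side. Interior points are treated with $\Psi=\mathrm{id}$, and a finite covering completes the proof. ∎

The next estimate applies at scales on which $B$ oscillates by a bounded amount.

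**Lemma 7.** *Let $B\in H^1(2q)$ and $J\in L^6(2q)$ satisfy (12) with $h=h_C$, and suppose that*
$$
\Theta:=\big(\operatorname{avg}_{2q}|B-B_{2q}|^2\big)^{1/2}+\ell_q\big(\operatorname{avg}_{2q}|J|^6\big)^{1/6}\le\Theta_0 .
$$
*Then $\operatorname{osc}_qB+\|\nabla B\|_{L^3(q)}\le C(\Theta_0)\,\Theta$.*

*Proof.* By scaling we may take $\ell_q=1$. Write $H=h_C(B)=h_C(B_{2q})+\nabla u+Y$ with $\|u\|_{H^1}+\|Y\|_{W^{1,6}}\lesssim\Theta$. The matrix $a=D(h_C^{-1})(H)$ is symmetric, bounded and uniformly positive definite. We have $u\in H^2$ and
$$
\nabla\cdot(a\nabla\partial_ku)=-\nabla\cdot(a\,\partial_kY).
$$
Since $6>3$, the De Giorgi–Nash estimate [15, Thm. 8.24] bounds a Hölder norm of $\nabla u$ on $\frac32q$ by $C\Theta$. Together with Morrey's inequality for $Y$, this proves the oscillation bound.

As $D(h_C^{-1})$ is Lipschitz, the modulus of continuity of $a$ on $\frac32q$ is controlled by $\Theta_0$. The equation $\nabla\cdot B=0$ reads $a:\nabla^2u=-a:\nabla Y$. The interior $W^{2,3}$ estimate for continuous coefficients [15, Thm. 9.11 and Lem. 9.16] gives the remaining bound. ∎

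### 3.2 An estimate for all amplitudes

The constant in Lemma 7 depends on the amplitude. The following theorem overcomes this. Its left-hand side is cubic in $\nabla B$, but its right-hand side is essentially quadratic in the data. The proof compares $B$ with a solution of the linear equation at infinity, an idea due to Chipot and Evans [16]. The resulting order $3/2$ is familiar from superposition operators on Sobolev spaces [17].

**Theorem 8.** *Let $Q$ be a unit cube, and let $B,J\in H^1(8Q)$ satisfy (12) with $h=h_C$. Put $N=\|\nabla B\|_{L^2(8Q)}+\|J\|_{H^1(8Q)}$. Then*
$$
\int_{4Q}\Big(\frac{|\nabla B|}{1+|B|}\Big)^3d\xi\lesssim N^2\log^2(2+N).
$$

*Proof.* Divide $4Q$ into 64 unit cubes. If $N\le1$, Lemma 7 applies to each of them with $\Theta\lesssim N$ and gives the bound $CN^3$. From now on let $N>1$.

*Step 1: comparison field.* Let $\kappa\in C_c^\infty(8Q)$ equal one on $7Q$. Let $\mathbb P$ be the projector onto divergence-free fields on $\mathbb R^3$, and put
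$$
r=-\nu_\infty^{-1}\mathbb P\big[\kappa\,(g(B)-g(B)_{8Q})\big],\qquad U=B-r .
$$
The operator $\mathbb P$ is bounded on $L^2$ and on $H^1$, and from $L^\infty$ to $BMO$ [18]. Since $g$ is bounded and Lipschitz,
$$
\|r\|_{L^2}+\|r\|_{BMO}\lesssim1,\qquad\|r\|_{H^1}\lesssim N .
$$
In $7Q$ we have $\nabla\cdot U=0$ and $\nu_\infty\nabla\times U=J$. Hence $|J|\lesssim|\nabla U|$ there, and interior regularity for the Laplacian gives
$$
\|\nabla U\|_{H^1(6Q)}\lesssim N. \tag{14}
$$

Let $u$ be a component of $U$, and let $0\le\kappa_1\in C_c^\infty(6Q)$ equal one on $4Q$. Integration by parts and (14) give
$$
\int\kappa_1\frac{|\partial_ju|^3}{1+u^2}=-\int\partial_j\big(\kappa_1|\partial_ju|\,\partial_ju\big)\arctan u\lesssim N^2 .
$$
Summing over components and directions, we obtain
$$
\int_{4Q}\frac{|\nabla U|^3}{(1+|U|)^2}\lesssim N^2. \tag{15}
$$

*Step 2: subdivision.* Put $\vartheta(q)=\ell_q(\operatorname{avg}_{2q}|\nabla U|^6)^{1/6}$. Starting from the unit cubes, split a cube into its eight children whenever $\vartheta(q)>1$. By (14) and the Sobolev inequality, $\vartheta(q)\lesssim\ell_q^{1/2}N$. The process therefore ends with a finite partition into cubes that satisfy $\vartheta(q)\le1$ and $\ell_q\gtrsim N^{-2}$.

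On each final cube, the Poincaré inequality and the $BMO$ bound show that Lemma 7 applies with $\Theta\lesssim1$. Together with Morrey's inequality, this gives
$$
\int_q|\nabla B|^3+\operatorname{osc}_qB+\operatorname{osc}_qU\lesssim1 .
$$
The bounds on $r$ also give $|r_q|\lesssim1+\log(1/\ell_q)\lesssim\log(2+N)$. Thus $\max_q(1+|U|)\lesssim\log(2+N)\min_q(1+|B|)$, and
$$
\int_q\Big(\frac{|\nabla B|}{1+|B|}\Big)^3\lesssim w_q\log^2(2+N),\qquad w_q:=\min_q(1+|U|)^{-2}\le1 .
$$

*Step 3: summation.* It remains to prove $\sum_qw_q\lesssim N^2$. Unit cubes contribute at most 64. Every other final cube has a parent $\hat q$, and the Sobolev–Poincaré inequality on $2\hat q$ yields
$$
1<\vartheta(\hat q)\lesssim\ell_q|(\nabla U)_q|+\ell_q^{1/2}\|\nabla^2U\|_{L^2(2\hat q)} .
$$
If the first term is the larger one, then $\int_q|\nabla U|^3\gtrsim1$. In that case $w_q\lesssim\int_q|\nabla U|^3(1+|U|)^{-2}$, and these cubes contribute $O(N^2)$ by (15).

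Otherwise, $w_q\le1\lesssim\ell_q\|\nabla^2U\|^2_{L^2(2\hat q)}$. For a fixed side $\ell$, the cubes $2\hat q$ have bounded overlap, so these cubes contribute $O(\ell N^2)$ by (14). Summing over dyadic $\ell\le1$ finishes the proof. ∎

## 4 Passivity-preserving model reduction

### 4.1 Approximation of the nonlinearity

In a cube $q$ with center $\xi_q$, take the four nodes $\xi_q+\frac{\ell_q}{2\sqrt3}(\pm1,\pm1,\pm1)$ whose signs have product $+1$. They are affinely independent. With weights $|q|/4$, they integrate quadratic polynomials exactly. For a partition into cubes, let $P$ be the $L^2$-projector onto piecewise affine fields, and let $\mathcal I$ denote piecewise affine interpolation at these nodes.

**Lemma 9.** *In the setting of Theorem 8, divide $Q$ into $k^3$ equal cubes, where $k\ge4$. Then*
$$
\|B-PB\|_{L^2(Q)}+\|g(B)-\mathcal Ig(PB)\|_{L^2(Q)}\lesssim\epsilon:=k^{-3/2}N\log k .
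$$

*Proof.* Let $d$ be the minimum of $1$ and the geodesic distance on $\mathbb R^3$ for the length element $|dp|/(1+|p|)$. Every path from $p$ to $p'$ has length at least $\log(1+|p-p'|/(1+|p|))$. Hence
$$
\min\Big\{1,\frac{|p-p'|}{1+|p|}\Big\}\lesssim d(p,p')\le|p-p'|. \tag{16}
$$
Let $|z|\le2/k$. Integration along segments and Theorem 8 give
$$
\int_{3Q}d\big(B(\xi),B(\xi-z)\big)^3d\xi\lesssim\min\{1,k^{-3}N^2\log^2(2+N)\}\lesssim\epsilon^2. \tag{17}
$$
In the last step, the first entry of the minimum is used when $N\ge k^{3/2}$.

*Second differences.* Put $\Delta_z^2f=f(\cdot+z)-2f+f(\cdot-z)$ and $\delta=B-B(\cdot-z)$. Then
$$
\Delta_z^2h_C(B)=h_C(B+\delta+\Delta^2_zB)-h_C(B+\delta)+\varrho,
$$
where $\varrho=g(B+\delta)-2g(B)+g(B-\delta)$. By (2) and (16), $|\varrho|\lesssim d(B,B(\cdot-z))^2$. Since $d\le1$, estimate (17) gives $\|\varrho\|_{L^2(3Q)}\lesssim\epsilon$.

Choose $Y$ with $\nabla\times Y=B-B_{8Q}$ and $\|Y\|_{H^2(8Q)}\lesssim N$. In $L^2(3Q)$ we have
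$$
\|\Delta_z^2Y\|\lesssim k^{-2}N,\qquad\|\Delta_z^2J\|+\|\Delta_z^2h_C(B)\|\lesssim k^{-1}N .
$$
Let $\kappa\in C_c^\infty(3Q)$ equal one on $2Q$. Testing $\nabla\times\Delta_z^2h_C(B)=\Delta_z^2J$ with $\kappa^2\Delta_z^2Y$ yields
$$
\int\kappa^2\,\Delta_z^2h_C(B)\cdot\Delta_z^2B\lesssim k^{-3}N^2 .
$$
Strong monotonicity now implies $\|\Delta_z^2B\|_{L^2(2Q)}\lesssim\epsilon$.

*Approximation of $B$.* For a standard even mollifier $\phi$ of radius $1/k$,
$$
\phi*B-B=\tfrac12\int\phi(z)\Delta_z^2B\,dz,\qquad
\nabla^2(\phi*B)=\tfrac12\int\nabla^2\phi(z)\,\Delta_z^2B\,dz .
$$
These functions have norms $O(\epsilon)$ and $O(k^2\epsilon)$ in $L^2(Q)$. The Bramble–Hilbert lemma gives $\|B-PB\|_{L^2(Q)}\lesssim\epsilon$.

*Approximation of $g(B)$.* On a cell $q$, put
$$
L=PB,\qquad s=\max_q|L-L(\xi_q)|,\qquad \theta_q=\min\Big\{1,\frac{s}{1+|L(\xi_q)|}\Big\}.
$$
By (2), $|g(L)-\mathcal Ig(L)|\lesssim\theta_q^2$ on $q$. Since $L$ is affine, a fixed fraction of the pairs $(\xi,\xi')\in q\times q$ satisfies $|L(\xi)-L(\xi')|\gtrsim s$. For these pairs, (16) gives $d(L(\xi),L(\xi'))\gtrsim\theta_q$. The triangle inequality for $d$, together with $d\le1$, then yields
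$$
\theta_q^4\lesssim\operatorname{avg}_{q\times q}d\big(B(\xi),B(\xi')\big)^3+\operatorname{avg}_q|B-L|^2 .
$$
Multiply by $|q|$, sum over the cells and use (17). This gives $\|g(PB)-\mathcal Ig(PB)\|_{L^2(Q)}\lesssim\epsilon$. The claim follows because $g$ is Lipschitz. ∎

### 4.2 Construction and error bound

We combine Lemma 9 with Lemma 6 on a graded partition, as in the regularity theory of Dahlke and DeVore [19]. Passivity is preserved by applying the quadrature to the energy, a principle also used in [20, 21].

*Proof of Theorem 4 a).* *Step 1: partition.* Fix a large integer $l$. Consider the maximal dyadic cubes $Q$ with $9Q\subset\Omega_C$. The cubes $8Q$ have bounded overlap, and $O(4^j)$ of the cubes $Q$ have side $2^{-j}$. For $j\le l$, divide each cube of side $2^{-j}$ into $k_j^3$ cells, where
$$
k_j=4\lceil2^{2(l-j)/3}\rceil .
$$
Each level contributes $O(4^l)$ cells. The rest of $\Omega_C$ consists of $O(4^l)$ sets $q\cap\Omega_C$, with $q$ dyadic of side $2^{-l}$. On each of these we use constants instead of affine functions, and one node of weight $|q\cap\Omega_C|$. This defines $P$ and $\mathcal I$ on $\Omega_C$, with $\dim\operatorname{im}P\lesssim l4^l$.

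After rescaling, Lemma 9 bounds $\|g(B)-\mathcal Ig(PB)\|_{L^2(Q)}$ by a constant times
$$
2^{-j}k_j^{-3/2}\log k_j\,\big(\|\nabla B\|_{L^2(8Q)}+\|J\|_{H^1(8Q)}\big),
$$
and $2^{-j}k_j^{-3/2}\le2^{-l}$. On the remaining cells, apply the Poincaré inequality to an $H^1(\mathbb R^3)$ extension of $B|_{\Omega_C}$. Altogether,
$$
\|g(B)-\mathcal Ig(PB)\|_{L^2(\Omega_C)}\lesssim l2^{-l}\big(\|B\|_{H^1(\Omega_C)}+\|J\|_{H^1(\Omega_C)}\big).
$$

On a $C^{1,1}$ domain, $L^2$ fields with curl and divergence in $L^2$ and zero normal trace embed continuously into $H^1$ [13, Thm. 2.9]. Thus $\mathcal A:\mathcal B\to H^1(\Omega_C)$ is bounded. By (6) and Lemma 6, the last bracket is $\lesssim\|B\|+\|B'\|+|i|$ for almost all $t$.

Choose $l$ such that $l4^l$ is of order $n$ and $\dim\operatorname{im}P\le n/2$. Lemma 1 then gives
$$
\|g(B)-\mathcal Ig(PB)\|_T\lesssim\epsilon_n\|v\|_T,\qquad\epsilon_n=n^{-1/2}(\log n)^{3/2}. \tag{18}
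$$

*Step 2: reduced space.* Let $V$ be spanned by the $b_j$, the $Z_j$ from (9), the space $\mathcal K(\operatorname{im}P)$, and the first $\lfloor n/4\rfloor$ eigenvectors of $\mathcal M$. For large $n$ we have $\dim V\le n$.

The singular values of the embedding $H^1(\Omega_C)\subset L^2(\Omega_C)$ are $O(j^{-1/3})$. Hence the eigenvalues of $\mathcal M$ are $O(j^{-2/3})$, and in operator norm
$$
\|(I-\Pi)\mathcal M\|=\|\mathcal M(I-\Pi)\|\lesssim n^{-2/3}. \tag{19}
$$
Since $B=bi-\mathcal MB'-\mathcal Kg(B)$, estimates (18) and (19) give
$$
\|B-\Pi B\|_T\lesssim\epsilon_n\|v\|_T. \tag{20}
$$

*Step 3: storage function.* Denote the nodes by $\xi_\alpha$ and the weights by $w_\alpha$. There are fewer than $n$ of them. Define
$$
\tilde{\mathcal S}(Z)=\frac{\nu_I}2\|Z\|^2_{L^2(\Omega_I)}+\frac{\nu_\infty}2\|Z-PZ\|^2_{L^2(\Omega_C)}+\sum_\alpha w_\alpha\int_0^{|PZ(\xi_\alpha)|}\nu_C(\zeta)\zeta\,d\zeta .
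$$
The quadrature is exact for products of elements of $\operatorname{im}P$. Hence $\nabla\tilde{\mathcal S}$ is strongly monotone and Lipschitz, uniformly in $n$, and
$$
\nabla\tilde{\mathcal S}(Z)=Z+\mathcal K\mathcal Ig(PZ).
$$
Let $\tilde F$ be either $F$ or $\nabla\tilde{\mathcal S}$. In both cases (10) is passive by Lemma 2, and (18) gives $\|\tilde F(B)-F(B)\|_T\lesssim\epsilon_n\|v\|_T$.

*Step 4: error.* Put $e=\tilde B-\Pi B$. Since $b_j\in V$, subtracting (5) from (10) yields
$$
\Pi\big(\mathcal Me'+\tilde F(\tilde B)-\tilde F(\Pi B)+\varrho\big)=b(\tilde\imath-i),\qquad(b^*e)'+R(\tilde\imath-i)=0,
$$
where $\varrho=\tilde F(\Pi B)-F(B)-\mathcal M(I-\Pi)B'$. By Steps 2 and 3, $\|\varrho\|_T\lesssim\epsilon_n\|v\|_T$. Testing with $e\in V$, as in (8), gives $\|e\|_T\lesssim\|\varrho\|_T$. With (20), this bounds $B-\tilde B$.

Finally, $Z_j\in V$ implies $\tilde\imath_j=[\tilde F(\tilde B),Z_j]$. Comparison with (9) bounds $i-\tilde\imath$ and proves (11). ∎

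## 5 Lower bound for projection methods

The idea is to steer the fully saturated linear system so that, in a small region, its field nearly vanishes on a prescribed plane. At large amplitudes, the nonlinear field then has an almost discontinuous component across that plane.

### 5.1 Auxiliary results

Fix $\xi_0\in\Omega_C$, and let $\mathcal L$ be the space of divergence-free affine fields, with any norm $|\cdot|$.

**Lemma 10.** *Let the device be controllable, and let $k\in\mathbb N$. There is a linear map $\mathcal L\ni L\mapsto i_L\in C_c^\infty((0,1);\mathbb R^m)$ such that the solution of $(\mathcal MB_L)'+B_L=bi_L$, $B_L(0)=0$, satisfies, for all small $\rho$,*
$$
|B_L(\xi,t)-L(\xi)|\le C_k|L|\rho^k\qquad\text{if }|\xi-\xi_0|\le\rho,\ \ |t-2|\le\rho^2 .
$$

*Proof.* For $i\in C_c^\infty((0,1);\mathbb R^m)$, the solution is smooth in time, and
$$
B(2)=\sum_{\mu>0}\mu^{-1}\int_0^1e^{-(2-s)/\mu}P_\mu b\,i(s)\,ds .
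$$
Let $f$ be a linear combination of derivatives at $\xi_0$, of order at most $2k$, that annihilates all these fields $B(2)$. We claim that $f$ annihilates $\mathcal L$.

By (4) and interior elliptic regularity, $f\circ\mathcal M^l$ is bounded on $\mathcal B$ for large $l$. Write $f(\mathcal M^lZ)=[w,Z]$. Then, for each $j$,
$$
\sum_{\mu>0}\mu^{-l-1}e^{-t/\mu}[w,P_\mu b_j]=0
$$
for $1<t<2$, and by analyticity for all $t>0$. Letting $t\to\infty$ shows successively that all coefficients vanish. By controllability, $w\in\ker\mathcal M$. Hence $f$ vanishes on $\operatorname{im}\mathcal M^{l+1}$.

Every $L\in\mathcal L$ is the double curl of a polynomial field. Near $\xi_0$ it therefore agrees with a field $Y=\nabla\times\nabla\times X$, where $X\in C_c^\infty(\Omega_C;\mathbb R^3)$. For such fields $\mathcal AY=\nabla\times X$, and integration by parts gives $\nu_\infty\mathcal M(-\Delta Y)=\sigma_CY$. As $\Delta Y$ has the same form as $Y$, iteration gives $Y\in\operatorname{im}\mathcal M^{l+1}$. This proves the claim.

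By finite-dimensional duality, we can choose $i_L$, linearly in $L$, such that $B_L(\cdot,2)-L$ has vanishing derivatives up to order $2k$ at $\xi_0$. The difference $B_L-L$ solves $\sigma_C\partial_tu=\nu_\infty\Delta u$ in $\Omega_C$. Hence its space-time derivatives up to order $k$ vanish at $(\xi_0,2)$, and Taylor's formula concludes the proof. ∎

Let $K_\rho$ be the ball of radius $\rho$ about the origin, and put $D_\rho=K_\rho\times(-\rho^2,\rho^2)$.

**Lemma 11.** *Let $w\in L^2(D_1)$ and $G\in L^\infty(D_1)$ satisfy $\sigma_C\partial_tw-\nu_\infty\Delta w=-\nabla\times\nabla\times G$. Then $w=w_1+w_2$, where, for $1<p<\infty$,*
$$
\|w_1\|_{L^p(D_1)}\le C_p\|G\|_{L^p(D_1)},\qquad
\|w_2\|_{C^1(D_{1/2})}\lesssim\|w\|_{L^2(D_1)}+\|G\|_{L^2(D_1)} .
$$

*Proof.* Extend $G$ by zero, and obtain $w_1$ by solving the equation on $\mathbb R^4$ with the Fourier transform. The multipliers $\theta_j\theta_k/(\mathrm i\sigma_Cs+\nu_\infty|\theta|^2)$ are bounded on $L^p$ by the Marcinkiewicz theorem. The remainder $w_2$ solves the homogeneous heat equation in $D_1$, so interior estimates apply. ∎

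The next bound is known from the approximation of ridge functions [22]. We include a short proof.

**Lemma 12.** *Let $W\subset L^2(K_{1/2})$ have dimension $N$ and contain the constants. There are a unit vector $\omega$ and $|c|\le\frac12$ such that $S_{\omega,c}(y)=\operatorname{sign}(\omega\cdot y-c)$ satisfies $\operatorname{dist}(S_{\omega,c},W)\gtrsim N^{-1/6}$.*

*Proof.* Let $P_W$ be the complexified projector onto $W$. Let $\delta$ be the supremum of these distances, and put $e_\theta(y)=e^{\mathrm i\theta\cdot y}$. The function $c\mapsto(I-P_W)S_{\omega,c}$ vanishes for $|c|\ge\frac12$, and its Fourier transform is $\frac2{\mathrm is}(I-P_W)e_{s\omega}$. Apply Plancherel's theorem in $c$ and integrate over $\omega$. For each $a>0$, this gives
$$
\delta^2\gtrsim\int_{|\theta|\le a}|\theta|^{-4}\|(I-P_W)e_\theta\|^2d\theta\ge a^{-4}\big(|K_{1/2}|\,|K_a|-(2\pi)^3N\big),
$$
because $\int_{\mathbb R^3}\|P_We_\theta\|^2d\theta=(2\pi)^3N$. Take $a=CN^{1/3}$ with $C$ large. ∎

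### 5.2 Saturation layers

*Proof of Theorem 4 b).* It suffices to treat large $n$. Fix $0<\eta\le1/10$, on which the constants may now depend, and set
$$
\Lambda^{1/2-3\eta}=n^{1/6},\qquad\rho=\Lambda^{-\eta},\qquad\lambda=\Lambda/\rho .
$$
Apply Lemma 10 with $k\ge1+1/\eta$, so that $\lambda\rho^k\le1$.

*Step 1: inputs.* For orthogonal unit vectors $\omega,e$ and $|c|\le\frac12$, the field $L(\xi)=(\omega\cdot(\xi-\xi_0)-\rho c)e$ belongs to $\mathcal L$, and $|L|\lesssim1$. Let $B$ solve the nonlinear system (5) on $(0,3)$ with the smooth voltage
$$
v=\lambda\big((b^*B_L)'+Ri_L\big),\qquad\|v\|_{L^2(0,3)}\lesssim\lambda .
$$
The difference $r=B-\lambda B_L$ and the current $j=i-\lambda i_L$ satisfy
$$
(\mathcal Mr)'+r+\mathcal Kg(B)=bj,\qquad(b^*r)'+Rj=0 .
$$
Since $g$ is bounded, (8) gives $\|r\|_{L^2(\Omega\times(0,3))}\lesssim1$. By (7), $r$ solves the equation of Lemma 11 in $\Omega_C$ with $G=g(B)$. Hence, for each $p<\infty$, the field $r$ is bounded in $L^p$ on a fixed neighborhood of $(\xi_0,2)$, uniformly in $\lambda$ and $L$.

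*Step 2: local form of the field.* Put $\hat B(y,\tau)=B(\xi_0+\rho y,2+\rho^2\tau)$. This field satisfies (7) on $D_1$. Let $p=1/\eta$. By Step 1 and Lemma 10,
$$
\hat B=\Lambda(\omega\cdot y-c)e+u,\qquad\|u\|_{L^p(D_1)}\lesssim\lambda\rho^k+\rho^{-5/p}\lesssim\Lambda^\eta .
$$
Put $G=g(\hat B)+M_sS_{\omega,c}\,e$. By (3),
$$
|G|\lesssim(1+|u|)\min\{1,(\Lambda|\omega\cdot y-c|)^{-1}\}.
$$
If $1/s=1/2-\eta$, the second factor has $L^s(D_1)$ norm $O(\Lambda^{-1/s})$. Hölder's inequality therefore gives $\|G\|_{L^2(D_1)}\lesssim\Lambda^{-1/2+2\eta}$.

Because $e\perp\omega$, the field $S_{\omega,c}\,e$ is divergence-free, and its double curl is $-\Delta(S_{\omega,c}\,e)$. It follows that $w=u-(M_s/\nu_\infty)S_{\omega,c}\,e$ satisfies the equation of Lemma 11 with this $G$. On $D_{1/2}$ we obtain
$$
\hat B=\Lambda(\omega\cdot y-c)e+\frac{M_s}{\nu_\infty}S_{\omega,c}\,e+w_1+w_2, \tag{21}
$$
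where $\|w_1\|_{L^2}\lesssim\Lambda^{-1/2+2\eta}$ and $\|w_2\|_{C^1}\lesssim\Lambda^\eta$.

*Step 3: choice of the layer.* Given $V$, let $W\subset L^2(K_{1/2})$ be spanned by

- the components of $Z(\xi_0+\rho\,\cdot)$ for $Z\in V$,
- the affine functions, and
- the piecewise constants on a grid of width $n^{-1/3}$.

Then $\dim W\lesssim n$, and $W$ does not depend on $\omega$, $c$ or $e$. Choose $\omega$ and $c$ by Lemma 12, and any unit vector $e\perp\omega$.

The first term of (21) lies in $W^3$, and $w_2(\cdot,\tau)$ is within $C\Lambda^\eta n^{-1/3}$ of $W^3$. Therefore
$$
\begin{aligned}
\|\operatorname{dist}(\hat B(\cdot),W^3)\|_{L^2(-1/4,1/4)}
&\ge c_0n^{-1/6}-C\Lambda^{-1/2+2\eta}-C\Lambda^\eta n^{-1/3}\\
&=n^{-1/6}\big(c_0-C\Lambda^{-\eta}-C\Lambda^{4\eta-1/2}\big)\gtrsim n^{-1/6}
\end{aligned}
$$
for large $n$. In particular, $v\ne0$. Undoing the scaling gives
$$
\frac{\|\operatorname{dist}(B(\cdot),V)\|_{L^2(0,3)}}{\|v\|_{L^2(0,3)}}\gtrsim\frac{\rho^{5/2}n^{-1/6}}\lambda=\Lambda^{-1-7\eta/2}\,n^{-1/6}.
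$$
Since $\Lambda=n^{1/(3-18\eta)}$ and $\lambda=\Lambda^{1+\eta}$, both asserted bounds follow for sufficiently small $\eta$. ∎

### 5.3 The controllability condition

We finally show that controllable devices are dense among those with suitable flat faces. An example of such a geometry is a rectangular core with smoothly rounded edges inside a box. The perturbation leaves the conductor unchanged, so both parts of Theorem 4 can apply to the same device. The splitting of eigenvalues follows Micheletti's method [23].

**Theorem 13.** *Suppose that each of $\partial\Omega$ and $\partial\Omega_C\cap\partial\Omega_{\rm ext}$ contains three flat open pieces with linearly independent normals. Then an arbitrarily $C^1$-small deformation of $\partial\Omega$ and an arbitrarily $L^2$-small change of $\chi_1$ make the device controllable by its first winding alone.*

*Proof.* *Step 1: no eigenvector $\varphi$ with $\mu>0$ vanishes on a nonempty open subset of $\Omega_{\rm ext}$.* By (4), $\varphi$ is curl-free and divergence-free in $\Omega_I$, hence harmonic. So it would vanish on all of $\Omega_{\rm ext}$.

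In a small ball centered on a flat piece of the interface with normal $\mathbf n$, we then have
$$
\nabla\times\varphi=a\mathbf 1_{\Omega_C}\mathcal A\varphi,\qquad a=\sigma_C/(\mu\nu_\infty).
$$
The operator $\mathbf n\cdot\nabla\times$ involves only tangential derivatives, so it commutes with $\mathbf 1_{\Omega_C}$. Thus $-\Delta(\mathbf n\cdot\varphi)=a\,\mathbf n\cdot\varphi$ in the whole ball. By analyticity, $\mathbf n\cdot\varphi$ vanishes in the ball, and then in $\Omega_C$. The three normals give $\varphi=0$ in $\Omega_C$. By (4), $\mathcal A\varphi=0$ and so $\mathcal M\varphi=0$, a contradiction.

*Step 2: a multiple eigenvalue $\mu>0$ can be split.* Take three small balls centered on the flat pieces of $\partial\Omega$, away from the conductor and the windings. Deform $\Omega$ by $\mathrm{id}+\tau\theta$, where $\theta$ is smooth and supported in these balls.

The Piola transform identifies the spaces $\mathcal B$ and leaves $\mathcal A$ unchanged. It turns $[\cdot,\cdot]$ into an inner product that depends analytically on $\tau$. Eigenvectors are tangential on the flat pieces and extend smoothly across them by reflection. For $\varphi,\psi\in E_\mu$, the derivative of the inner product at $\tau=0$ is therefore
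$$
\nu_I\int_\Omega\big(D\theta+D\theta^T-(\nabla\cdot\theta)I\big)\varphi\cdot\psi=-\nu_I\int_{\partial\Omega}(\theta\cdot\mathbf n)\,\varphi\cdot\psi .
$$
By analytic perturbation theory [24, Ch. VII], $\mu$ splits for small $\tau\neq0$ unless this form is a multiple of $[\cdot,\cdot]$ on $E_\mu$.

Suppose it is such a multiple for every $\theta$. Then two orthonormal eigenvectors satisfy $\varphi\cdot\psi=0$ and $|\varphi|=|\psi|$ on the three discs. On an open part of each disc we thus have $\psi=\pm\mathbf n\times\varphi$. Since $\mathbf n\cdot\nabla\times\psi=0$, the tangential divergence of $\varphi$ vanishes there. The harmonic function $\mathbf n\cdot\varphi$ then has zero Cauchy data, so it vanishes in $\Omega_{\rm ext}$. The three normals give a contradiction to Step 1.

*Step 3: all positive eigenvalues can be made simple.* Fix infinitely many disjoint balls of the above kind on each flat piece. Repeatedly split the largest multiple eigenvalue, each time in three unused balls.

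By the min-max principle, the ordered eigenvalues depend continuously on the deformation in $C^1$. After each step, choose all later deformations so small that the finitely many gaps up to and including the one that follows the treated cluster keep at least half their size. Also choose them so that their sum converges in $C^\infty$ and is as small as desired. Every gap opens after finitely many steps and persists in the limit.

*Step 4: choice of the winding.* Let $\varphi_1,\varphi_2,\dots$ be the eigenvectors with positive eigenvalues for the deformed domain. Take a ball $O$ with closure in $\Omega_{\rm ext}$, disjoint from the windings. Replacing $\chi_1$ by $\chi_1+\nabla\times\gamma$, with $\gamma\in H_0^1(O;\mathbb R^3)$, does not change $\mathcal M$, and it changes $[b_1,\varphi_j]$ by $\int_O\gamma\cdot\varphi_j$. By Step 1, each of these functionals of $\gamma$ is nonzero. Baire's theorem gives arbitrarily small $\gamma$ with $[b_1,\varphi_j]\ne0$ for all $j$. ∎

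## 6 Conclusion

For controllable 3D MQS devices with a saturating material, a $C^{1,1}$ conductor and windings in the non-conducting region, the best linear spaces approximate the flux density with $L^2$-gain error $n^{-1/2+o(1)}$. The exponent does not depend on the number of windings or on the contrast, and it does not improve for analytic material laws. Passive models with at most $n$ evaluations of the material law attain this exponent. They require no snapshots, and no choice of POD snapshots gives a better one.

The results are asymptotic, and the constants depend on the device. The lower bound does not exclude faster convergence for inputs of bounded amplitude, for the currents alone, or for models that reconstruct the field nonlinearly. These questions, and the upper bound for conductors with edges, are not treated here.

## References

[1] J. Kerler-Back, T. Reis, T. Stykel: Regularization and passivity-preserving model reduction of quasilinear magneto-quasistatic coupled problems. arXiv:2411.14226 (2024).

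[2] R. Chill, T. Reis, T. Stykel: Analysis of a quasilinear coupled magneto-quasistatic model: solvability and regularity of solutions. J. Math. Anal. Appl. 523 (2023).

[3] T. Reis, T. Stykel: Passivity, port-Hamiltonian formulation and solution estimates for a coupled magneto-quasistatic system. arXiv:2205.15259 (2022).

[4] J. Kerler-Back, T. Stykel: Balanced truncation model reduction for 3D linear magneto-quasistatic field problems. arXiv:1911.08798 (2019).

[5] M. R. Opmeer: Decay of Hankel singular values of analytic control systems. Systems Control Lett. 59 (2010).

[6] S. Chaturantabut, D. C. Sorensen: Nonlinear model reduction via discrete empirical interpolation. SIAM J. Sci. Comput. 32 (2010).

[7] A. Cohen, R. DeVore: Kolmogorov widths under holomorphic mappings. IMA J. Numer. Anal. 36 (2016).

[8] Y. Li, G. Zhang: Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581 (2026).

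[9] A. Zuyev, L. Feng, P. Benner: Estimates of the Kolmogorov n-width for nonlinear transformations with application to distributed-parameter control systems. arXiv:2403.06029 (2024).

[10] M. Ohlberger, S. Rave: Reduced basis methods: success, limitations and future challenges. Proc. ALGORITMY (2016).

[11] J. S. Hesthaven, B. Peherstorfer, B. Unger: Nonlinear model reduction for transport-dominated problems. arXiv:2602.01397 (2026).

[12] P. D. Agarwal: Eddy-current losses in solid and laminated iron. Trans. AIEE, Part I, 78 (1959).

[13] C. Amrouche, C. Bernardi, M. Dauge, V. Girault: Vector potentials in three-dimensional non-smooth domains. Math. Methods Appl. Sci. 21 (1998).

[14] M. Costabel, A. McIntosh: On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains. Math. Z. 265 (2010).

[15] D. Gilbarg, N. S. Trudinger: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer (1983).

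[16] M. Chipot, L. C. Evans: Linearisation at infinity and Lipschitz estimates for certain problems in the calculus of variations. Proc. Roy. Soc. Edinburgh A 102 (1986).

[17] G. Bourdaud, Y. Meyer: Fonctions qui opèrent sur les espaces de Sobolev. J. Funct. Anal. 97 (1991).

[18] E. M. Stein: Harmonic Analysis. Princeton University Press (1993).

[19] S. Dahlke, R. DeVore: Besov regularity for elliptic boundary value problems. Comm. Partial Differential Equations 22 (1997).

[20] C. Farhat, T. Chapman, P. Avery: Structure-preserving, stability, and accuracy properties of the energy-conserving sampling and weighting method for the hyper reduction of nonlinear finite element dynamic models. Int. J. Numer. Methods Eng. 102 (2015).

[21] S. Chaturantabut, C. Beattie, S. Gugercin: Structure-preserving model reduction for nonlinear port-Hamiltonian systems. SIAM J. Sci. Comput. 38 (2016).

[22] J. W. Siegel, J. Xu: Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. Found. Comput. Math. 24 (2024).

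[23] A. M. Micheletti: Perturbazione dello spettro dell'operatore di Laplace, in relazione ad una variazione del campo. Ann. Scuola Norm. Sup. Pisa 26 (1972).

[24] T. Kato: Perturbation Theory for Linear Operators, 2nd edn. Springer (1976).
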